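# Preference-centric Bandits in Polynomial Time: A Curvature Dichotomy and the Optimal Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In a preference-centric bandit, the learner is judged by a distorted expectation of the mixture of arms it has played. The algorithms proposed for general distortions search a grid of mixtures whose size is exponential in the number of arms. This paper determines when that search can be avoided, and what regret is attainable when it cannot.

For a piecewise smooth distortion $h$, both answers depend on one number, $\Lambda(h)$. It equals $\int_0^1\sqrt{\max\{h'',0\}}$ if $h''$ takes both signs, and zero otherwise. If $\Lambda(h)=0$, an $\varepsilon$-optimal mixture can be found in time polynomial in the instance size and $1/\varepsilon$. If $\Lambda(h)>0$, as for the inverted-$S$ distortions of prospect theory, the problem is NP-hard. We solve it in time $2^{O(\Lambda(h)/\sqrt\varepsilon)}$ times a polynomial. The order of this exponent is optimal unless $k$-Clique can be solved with a time exponent independent of $k$.

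Under the same hypothesis, the optimal worst-case regret with a fixed polynomial time budget, $T$ rounds and up to $T^\theta$ arms ($0<\theta<1$) is $\Theta(\Lambda(h)^2/\log^2T)$. The constants do not depend on $h$. For Hölder distortions, the regret without a time budget is polynomially small in $T$.

## 1 Introduction

In a canonical bandit problem, choosing among arms with known distributions only requires comparing their means. Tatlı et al. [1, 2] showed that when the mean is replaced by a *preference metric* (PM), the best choice can be a mixture of arms. The learner must then optimize a possibly non-concave function over a simplex.

Their horizon-dependent algorithms search a grid with about $\varepsilon^{-(K-1)}$ points for $K$ arms, and they identify this as a computational bottleneck. Their anytime algorithm refines a coarser grid. That grid can still be exponentially large, and the guarantee covers only Bernoulli arms, for which the objective depends on a single scalar. It remains open which preferences can be learned efficiently.

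**Preference Metric.** For a distortion function $h:[0,1]\to\mathbb R$ with $h(0)=0$, the PM of a CDF $\mathbb F$ on $[0,1]$ is
$$U_h(\mathbb F)\triangleq\int_0^1 h\big(1-\mathbb F(x)\big)\,dx. \tag{1}$$

**Example 1 (Inverted-$S$).** The opening example of [1] is Prelec's function $h(u)=\exp(-(-\ln u)^\beta)$ [3]. For $\beta<1$, it is concave on $(0,1/e)$ and convex on $(1/e,1)$. The Tversky–Kahneman function $u^\beta/(u^\beta+(1-u)^\beta)^{1/\beta}$ [4] is also concave near $0$ and convex near $1$.

**Curvature and Computation.** Write $h''_+=\max\{h'',0\}$, and define
$$\Lambda(h)\triangleq\begin{cases}\displaystyle\int_0^1\sqrt{h''_+(u)}\,du, & \text{if } h''(u)<0 \text{ for some } u,\\[2mm] 0,&\text{otherwise.}\end{cases} \tag{2}$$
Derivatives are taken only where $h$ is smooth, so kinks are ignored. We show that $\Lambda(h)$ governs the cost of computation. Any smooth, strictly concave stretch of $h$, however short, can force the learner to mix many arms. The convex part then determines how hard it is to choose them.

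**Technical Challenges.**

- *Removing the exponential dependence on $K$.* We search over tail functions instead of mixing coefficients. Tail functions are monotone, and the relevant information in one fits in $O(\Lambda(h)/\sqrt\varepsilon)$ bits.
- *Proving hardness for a prescribed $h$.* The feasible set is the whole simplex, and the objective is fixed. Every constraint of a hard problem must be enforced by the curvature of $h$ itself.

### 1.1 Literature Review

**Bandits with Distributional Objectives.** A solitary arm is optimal for quasiconvex objectives [5]. Concave objectives can be handled by convex optimization [6, 7, 8]. The framework of [1, 2] allows distortions of neither kind, but gives no polynomial-time algorithm for them and no computational lower bound.

**Optimizing over Mixtures.** The closest algorithmic results are the following.

- Cheng et al. [9] give an approximation scheme for mixture selection. For Lipschitz $h$, it takes time $K^{O(\varepsilon^{-2}\log(1/\varepsilon))}$. Their hardness results concern other objectives.
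- Brihaye et al. [10] optimize prospect-theoretic values in Markov decision processes, in time exponential in the number of outcomes. After rounding rewards to $O(1/\varepsilon)$ values, the exponent has order $\varepsilon^{-1}\log(1/\varepsilon)$.

We reduce the exponent to $\varepsilon^{-1/2}$ and prove a matching lower bound. Piecewise-linear approximations of distortions are used in [11], and rank-dependent optimization in decision trees is NP-hard [12]. We know of no earlier hardness result for mixtures under a prescribed distortion.

**Earlier Techniques.** The adaptive partition in Appendix B is that of Birman and Solomjak [13]. The integral of $\sqrt{h''}$ is classical in piecewise-linear approximation [14]. Enumerating the non-concave part of an objective goes back at least to Vavasis [15], and our bound on support sizes is an extreme-point argument of the kind in [16]. Reductions from Clique to optimization over a simplex originate with Motzkin and Straus [17]. Codes are used to compare vertices in parameterized reductions in [18].

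### 1.2 Contributions

*A dichotomy.* Among piecewise smooth distortions, those with $\Lambda(h)=0$ admit a fully polynomial approximation scheme. All others are NP-hard (Theorems 2 and 4).

*The optimal regret in polynomial time.* For every distortion in the hard class, we determine this regret up to constants independent of $h$ (Theorem 5). This is the main result.

*The size of optimal mixtures.* A bounded number of arms always suffices exactly when $h$ is piecewise convex (Theorem 1).

Section 2 sets up the framework, Section 3 describes the algorithms, and Section 4 states the guarantees. Section 5 applies them to common PMs. The proofs are in the appendices.

## 2 PM-centric Bandit Framework

**Bandit Model.** An instance $\boldsymbol\nu$ consists of $K$ distributions $\mathbb F_1,\dots,\mathbb F_K$ on $[0,1]$. Each selection of an arm produces an independent sample from its distribution. For $\alpha$ in the simplex $\Delta^{K-1}$, let
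$$V(\alpha)\triangleq U_h\Big(\sum_i\alpha_i\mathbb F_i\Big),\qquad V^\star\triangleq\max_\alpha V(\alpha).$$
We call $\alpha$ *$\varepsilon$-optimal* if $V(\alpha)\ge V^\star-\varepsilon$.

**Mixture-centric Regret.** Let $\tau_T$ be the vector of selection counts after $T$ rounds. As in [1], the regret of a policy $\pi$ is
$$\mathfrak R^\pi_{\boldsymbol\nu}(T)\triangleq V^\star-\mathbb E\,V(\tau_T/T). \tag{3}$$

**Computational Model.** The distortion $h$ is fixed, and algorithms may contain finitely many rational constants that depend on it. A policy is a randomized algorithm that receives $K$ and $T$ and can compare observed rewards with rational numbers. It *runs in time $O(T^d)$* if this bounds its total work whenever $K\le T$.

*Planning* is the task of finding an $\varepsilon$-optimal mixture when the arms are given explicitly, by finite lists of rational outcomes and probabilities.

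**Technical Assumptions.** Let $\omega(t)\triangleq\sup_{|u-v|\le t}|h(u)-h(v)|$.

**Definition 1 (Regular distortion).** The function $h$ is *regular* if the following conditions hold.

1. For rational $u$, the value $h(u)$ can be computed within $2^{-p}$ in time polynomial in $p$ and the length of $u$. Moreover, $\omega(t)\le C\exp(-c\ln^\beta(1/t))$ for all $t\in(0,1)$ and some $C,c,\beta>0$.
2. There are rational *breakpoints* $0=b_0<\dots<b_m=1$ such that $h$ is $C^3$ in the interior of each *piece* $[b_{i-1},b_i]$. For some $A>0$ and integer $r\ge1$,
$$h''(u)\le A\operatorname{dist}(u)^{2/r-2},$$
where $\operatorname{dist}(u)$ is the distance to the nearest breakpoint.

These conditions allow kinks, infinite slopes and non-monotone distortions. With rational parameters, they hold for Example 1 and for every distortion tabulated in [1]. We assume throughout that $h$ is regular. Then $\Lambda=\Lambda(h)$ is finite, and $\Lambda>0$ exactly when $h''$ takes both signs.

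**Lemma 1.** *The total variation $\mathrm{TV}(h)$ is finite. For $\xi\in(0,1)$, one can compute in time polynomial in $1/\xi$ a rational grid $\mathcal G\subset[0,1]$, containing the breakpoints, such that $h$ oscillates by at most $\xi$ between consecutive grid points.*

*Proof.* See Appendix A.

**Complexity Assumptions.** Lower bounds need an assumption, since planning takes time polynomial in the instance size and $1/\varepsilon$ if $\mathrm P=\mathrm{NP}$. Besides $\mathrm{NP}\ne\mathrm{RP}$, we use the following two.

- **Clique hypothesis.** For every $d$, there is a $k$ such that no randomized algorithm decides in time $O(N^d)$ whether an $N$-vertex graph has a $k$-clique. This is $\mathrm{FPT}\ne\mathrm W[1]$ [19] for randomized algorithms that may depend on $k$.
- **Satisfiability hypothesis** [20], in randomized form. For no $\zeta>0$ can 3-SAT with $n$ clauses be decided in time $\exp(O(n^{1-\zeta}))$.

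We do not use the Exponential Time Hypothesis, whose refutation was announced in 2026 (see [21]). For recent work on the two assumptions above, see [22, 23].

## 3 PM-centric Algorithm Design

### 3.1 Corridor Search

**Discretizing Rewards.** Fix $\varepsilon\in(0,1)$, and let $\xi=\varepsilon/21$. Choose a power of two $M=O(1/\xi)$ with $M\ge\mathrm{TV}(h)/\xi$. Let $s_{ij}$ be the probability that arm $i$ yields at least $j/M$, and set
$$s_j(\alpha)\triangleq\sum_i\alpha_is_{ij},\qquad \widetilde V(\alpha)\triangleq\frac1M\sum_{j=1}^Mh(s_j(\alpha)).$$
The sequence $s_j(\alpha)$ is nonincreasing, with $s_0(\alpha)=1$. On $[(j-1)/M,j/M)$, the tail function of the mixture lies between $s_j(\alpha)$ and $s_{j-1}(\alpha)$. Hence
$$|V(\alpha)-\widetilde V(\alpha)|\le \mathrm{TV}(h)/M\le\xi. \tag{4}$$
The algorithm accesses the instance only through the table $(s_{ij})$.

**Corridors.** A *corridor* is a list $\mathcal I=(I_1,\dots,I_M)$ of closed subintervals of $[0,1]$ with rational endpoints. It contains a vector $s$ if $s_j\in I_j$ for all $j$. It defines the polytope
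$$\mathcal P(\mathcal I)\triangleq\{\alpha\in\Delta^{K-1}:s_j(\alpha)\in I_j\text{ for all }j\}.$$
The *defect* $D(I)$ of an interval is the largest gap between $h$ and its least concave majorant on $I$. The defect of a corridor is $D(\mathcal I)\triangleq M^{-1}\sum_jD(I_j)$.

When $\Lambda=0$, we use the *piece corridors*, whose intervals are pieces of $h$ in nonincreasing order. There are at most $(M+1)^m$ of them, and together they contain every nonincreasing vector. When $\Lambda>0$, we use the following family.

**Lemma 2 (Covering).** *If $\Lambda>0$, one can list a family of corridors in time $2^{230\Lambda/\sqrt\varepsilon}\operatorname{poly}(1/\varepsilon)$ such that every nonincreasing vector in $[0,1]^M$ lies in a listed corridor of defect at most $14\xi$.*

*Proof.* See Appendix B.

**Optimizing within a Corridor.** Let $\mathcal G_j$ consist of $\mathcal G\cap I_j$ and the endpoints of $I_j$. Let $\tilde h$ approximate $h$ within $\xi$ at these points. Over $\alpha\in\Delta^{K-1}$ and probability vectors $q_j$ on $\mathcal G_j$, solve the linear program
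$$\max\ \frac1M\sum_j\sum_{u\in\mathcal G_j}q_j(u)\tilde h(u)\quad\text{subject to}\quad\sum_{u\in\mathcal G_j}q_j(u)\,u=s_j(\alpha)\ \text{ for all }j. \tag{5}$$

**Algorithm 1: Corridor Search (CS)**

1. List the corridors specified above, and discard those with an empty polytope.
2. If $h''\ge0$ on every piece, take the vertices of each polytope as candidates. Otherwise, take one solution of (5) for each corridor.
3. Evaluate $\widetilde V$ within $\xi$ at every candidate, and return the best one.

### 3.2 Explore-then-Commit with Corridor Search

For $T\ge3$, let $\gamma\triangleq(K\ln T/T)^{1/3}$ and $n\triangleq\lceil\gamma^{-2}\ln T\rceil$. If $\gamma>1/3$, the policy plays arbitrarily. Otherwise, it proceeds as follows.

**Algorithm 2: CS-ETC with accuracy $\varepsilon$**

1. Select each arm $n$ times.
2. Run CS on the empirical distributions to obtain $\hat\alpha$.
3. Select arm $i$ a further $\lfloor(T-Kn)\hat\alpha_i\rfloor$ times, and fill the remaining rounds arbitrarily.

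## 4 Complexity and Regret Analysis

**Properties of PMs.** It is shown in [1] that one arm suffices for convex $h$, and that a mixture can be necessary for strictly concave $h$. The following theorem extends both statements.

**Theorem 1 (Size of optimal mixtures).** *If $h''\ge0$ on each of the $m$ pieces, every instance has an optimal mixture supported on at most $m$ arms. Otherwise, for every $K$, there is a $K$-arm instance whose only optimal mixture is uniform.*

*Proof.* See Appendix C.1.

**Upper Bounds.**

**Theorem 2 (Planning).** *CS returns an $\varepsilon$-optimal mixture. Let $S$ be the bit length of the table $(s_{ij})$.*

1. *If $\Lambda=0$, the running time is polynomial in $S$ and $1/\varepsilon$.*
2. *If $\Lambda>0$, the running time is at most $2^{230\Lambda/\sqrt\varepsilon}S^{d_1}\operatorname{poly}(1/\varepsilon)$, where $d_1\ge1$ is an absolute constant.*

*The polynomials may depend on $h$.*

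*Proof.* See Appendix C.2.

**Theorem 3 (CS-ETC).** *On every instance, the regret of CS-ETC is at most*
$$\varepsilon+7\,\omega\big((K\ln T/T)^{1/3}\big). \tag{6}$$

*Proof.* See Appendix C.3.

When $\Lambda=0$, the choice $\varepsilon=1/T$ takes polynomial time and makes the first term negligible. The next results show that this is impossible when $\Lambda>0$.

**Lower Bounds.**

**Theorem 4 (Hardness with few arms).** *Suppose that $\Lambda>0$. There is $c_h>0$ with the following properties.*

1. *Planning with $\varepsilon=c_h/K^2$ is NP-hard, even when the number of outcomes of each arm is bounded by an absolute constant. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time policy has regret $O(K^aT^{-b})$ for any constants $a,b>0$.*
2. *Assume the satisfiability hypothesis, and let $\zeta>0$. Planning with this accuracy cannot be done in time $\exp(O(K^{1-\zeta}))$ times a polynomial. No polynomial-time policy has regret $O(\ln^{-2-3\zeta}T)$ uniformly over instances with at most $\ln^{1+\zeta}T$ arms.*

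*Proof.* See Appendix E.

Thus the exponential dependence on $K$ in [1] is essentially necessary for these distortions. With polynomially many arms, we can determine the exact order of the regret. For $\theta\in(0,1)$, define
$$\rho_h(d,\theta)\triangleq\inf_\pi\ \limsup_{T\to\infty}\ (\ln T)^2\sup_{\boldsymbol\nu:\,K\le T^\theta}\mathfrak R^\pi_{\boldsymbol\nu}(T), \tag{7}$$
where the infimum is over policies that run in time $O(T^d)$.

**Theorem 5 (Optimal regret in polynomial time).** *There are absolute constants $C$ and $d_0$ with the following property. For every $d\ge d_0$ and $\theta\in(0,1)$, there is $c(d,\theta)>0$ such that every regular $h$ with $\Lambda(h)>0$ satisfies*
$$c(d,\theta)\,\Lambda(h)^2\ \le\ \rho_h(d,\theta)\ \le\ \frac{C}{d^2}\,\Lambda(h)^2. \tag{8}$$
*The upper bound is unconditional, and the lower bound assumes the clique hypothesis. Under that hypothesis, planning for such an $h$ cannot be done in time $2^{o(1/\sqrt\varepsilon)}$ times a polynomial.*

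*Proof.* See Appendix F.

**Proof sketch.** A polynomial budget lets CS use $\varepsilon$ of order $\Lambda^2/\ln^2T$.

For the lower bound, we create one group of arms for each edge of a prospective $k$-clique. The arms in a group represent edges of the input graph. The concave part of $h$ forces all groups to receive nearly equal weight. The convex part rewards two groups for naming the same vertex, by comparing codewords of length $O(\log N)$.

We give each code bit a window of probabilities, with width inversely proportional to $\sqrt{h''}$. A disagreement then costs order $\Lambda^2/\log^2N$. A policy with smaller regret decides $k$-Clique, with a time exponent independent of $k$.

The lower bounds hold even if the policy is given the arm distributions. They also apply to anytime policies, which simply ignore $T$.

## 5 Application to Risk-sensitive Bandits

The table specializes our results, with $\gamma=(K\ln T/T)^{1/3}$. The $O(\cdot)$ entries are upper bounds from Theorem 3, and we do not claim that they are statistically optimal. The last entry is meant in the sense of Theorem 5.

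| Preference metric | $\Lambda$ | Arms in an optimal mixture | Regret in polynomial time |
|---|---|---|---|
| CVaR, mean–median deviation | $0$ | at most 2 | $O(\gamma)$ |
| Trimmed mean | $0$ | at most 3 | $O(\gamma)$ |
| Gini deviation, dual power | $0$ | unbounded | $O(\gamma)$ |
| Proportional hazard, $h(u)=u^s$, $0<s<1$ | $0$ | unbounded | $O(\gamma^s)$ |
| Prelec, Tversky–Kahneman, $0<\beta<1$ | $>0$ | unbounded | $\Theta(\Lambda^2/\log^2T)$ |

**Performance Comparison.** For the Tversky–Kahneman distortion, CS-ETC has regret $O(\gamma^\beta)$ if computation is unrestricted. With $K=T^\theta$, this is polynomially small in $T$. A polynomial time budget slows the rate to $1/\log^2T$.

Non-concavity alone does not explain this gap. The trimmed mean has a piecewise-linear distortion that is neither convex nor concave, and it is tractable. Conversely, $h(u)=u^3$ needs only one arm, whereas $u^3+au(1-u)$ has $\Lambda=(6-2a)^{3/2}/9$ for every small rational $a>0$. Shrinking the concave part delays the asymptotic regime in (8), but does not make its constant vanish.

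## 6 Concluding Remarks

For regular distortions, a change in the sign of $h''$ separates tractable preferences from intractable ones. In the intractable case, $\Lambda(h)$ determines both the exponent of planning and the regret of polynomial-time policies.

Three limitations remain. The upper bounds assume bounded rewards and a known horizon. The constants in (8) do not match in their dependence on $d$. The lower bounds concern worst-case instances, so particular parametric families of arms may be easier.

## Organization of the Appendix

Appendices A and B prove Lemmas 1 and 2, and Appendix C proves Theorems 1–3. Appendix D develops tools for constructing instances. Appendices E and F use them to prove Theorems 4 and 5.

## A Proof of Lemma 1

Let $u$ lie inside a piece, and put $t=\operatorname{dist}(u)/2$. On $[u-t,u+t]$, we have $h''\le At^{2/r-2}$. Taylor's theorem gives
$$h(u\pm t)-h(u)\le\pm t\,h'(u)+\tfrac A2t^{2/r}.$$
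Therefore,
$$|h'(u)|\le\frac{\omega(t)+At^{2/r}/2}{t}.$$
The right side is integrable near $t=0$ by Definition 1. Since $h$ is continuous, $\mathrm{TV}(h)<\infty$. The same bound gives $|h'(u)|\le C_1/\operatorname{dist}(u)$ for a constant $C_1$.

Choose $p=\operatorname{polylog}(1/\xi)$ with $\omega(2^{-p})\le\xi$, and let $n=\lceil C_1/\xi\rceil$. Let $\mathcal G$ consist of the breakpoints and all points of $[0,1]$ of the form
$$b\pm2^{-j}(1+i/n),\qquad b\text{ a breakpoint},\quad 1\le j\le p,\quad0\le i\le n.$$

Let $I$ be the interval between two consecutive grid points. If an interior point of $I$ is within $2^{-p}$ of a breakpoint, then $|I|\le2^{-p}$. Otherwise, every interior point $u$ satisfies $|I|\le\operatorname{dist}(u)/n$, so $|I|\,|h'(u)|\le\xi$. In both cases, the oscillation on $I$ is at most $\xi$. ∎

## B Proof of Lemma 2

### B.1 Choosing Probability Levels

For an interval $[u,v]$ contained in a piece, we claim that
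$$D([u,v])\le\int_u^v\min\{x-u,v-x\}\,h''_+(x)\,dx. \tag{9}$$
The least concave majorant is the supremum of the chords of $h$. The difference between the chord over $[u',v']$ and $h$ is the integral of $h''$ against the Green kernel of that interval. This kernel lies between $0$ and $\min\{x-u',v'-x\}$, which proves (9). Chords ending at a breakpoint are covered by continuity.

We partition $[0,1]$ into finitely many *cells* with rational endpoints. Each cell gets a size $\sigma$ and a monotone parametrization $\phi$ by $[0,1]$. They will have the property that the interval between $\phi(t)$ and $\phi(t')$ has defect at most $\sigma^2(t'-t)^2$.

*Cells next to a breakpoint.* For a cell $[b,b+a]$ with $a$ small, use $\phi(t)=b+at^r$. For $t<t'$, (9) bounds the defect by
$$Ara^{2/r}\int_t^{t'}(z^r-t^r)z^{1-r}\,dz\le Ar^2a^{2/r}(t'-t)^2,$$
because $z^r-t^r\le rz^{r-1}(z-t)$. We can thus take $\sigma=r\sqrt A\,a^{1/r}$. Cells $[b-a,b]$ are treated symmetrically. Choose $a$ so that these $2m$ sizes sum to less than $\Lambda/2$.

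*Other cells.* For any other cell $I$, use an affine parametrization and $\sigma=|I|\max_I\sqrt{h''_+}$. These sizes form an upper Riemann sum of a continuous function. For a fine enough partition, they sum to less than $3\Lambda/2$.

Increase the sizes slightly to positive rationals with sum at most $2\Lambda$. The number $m'$ of cells depends only on $h$.

Let $\delta=1/\lceil\xi^{-1/2}\rceil$. Divide each cell into $\lceil\sigma/\delta\rceil$ parts of equal parameter length. This gives points $0=v_0<\dots<v_H=1$ with $H\le2\Lambda/\delta+m'$, and
$$D([v_i,v_j])\le\delta^2(j-i)^2\quad\text{whenever }[v_i,v_j]\text{ lies in one cell}. \tag{10}$$

### B.2 Encoding a Monotone Vector

Let $s\in[0,1]^M$ be nonincreasing. Let $f(j)$ be the least $i\ge1$ with $s_j\le v_i$, and let $C_j$ be the cell containing $[v_{f(j)-1},v_{f(j)}]$. Both sequences are nonincreasing.

For a block $B$ of consecutive indices, write $o(B)=\max_Bf-\min_Bf$. Start with $\{1,\dots,M\}$, and halve a block whenever
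$$\frac{|B|}M\,o(B)^2>\frac1H.$$
Singletons are never halved, so the process stops.

By monotonicity, the oscillations of disjoint blocks sum to at most $H$. A block halved at depth $e$ has $o(B)>\sqrt{2^e/H}$. The number of final blocks is therefore at most
$$1+\sum_{2^e\le H}2^e+\sum_{2^e>H}H^{3/2}2^{-e/2}\le2H+\frac{H}{1-2^{-1/2}}\le6H.$$

For $j$ in a final block $B$, set
$$I_j=[v_{\min_Bf-1},\,v_{\max_Bf}]\cap C_j.$$
This corridor contains $s$. By (10), its defect is at most
$$\delta^2\sum_B\frac{|B|}M\big(2o(B)^2+2\big)\le14\delta^2\le14\xi.$$

The corridor is determined by three objects.

- The halving tree has fewer than $12H$ nodes, so there are at most $2^{12H}$ choices.
- The maxima and minima of $f$ on the final blocks form a nonincreasing sequence of length at most $12H$ in $\{1,\dots,H\}$. Given the tree, there are at most $2^{13H}$ choices.
- The sequence $(C_j)$ has at most $(M+1)^{m'}$ choices.

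We list the corridors given by all such encodings. Since $25H\le230\Lambda/\sqrt\varepsilon+O_h(1)$, the time bound follows. ∎

## C Proofs of Theorems 1–3

### C.1 Proof of Theorem 1

We first show that every vertex of the polytope of a piece corridor has at most $m$ nonzero coordinates.

Suppose that a point $\alpha$ of this polytope has support $Z$ with $|Z|>m$. For each interior breakpoint attained by the sequence $s_j(\alpha)$, choose one index attaining it. There is a nonzero vector $z$, supported on $Z$, with $\sum_iz_i=0$ and $s_j(z)=0$ at the chosen indices. Indeed, these are at most $m$ linear equations.

If $s_j(\alpha)=s_{j'}(\alpha)$, then monotonicity gives $s_{ij}=s_{ij'}$ for every $i\in Z$, so $s_j(z)=s_{j'}(z)$. If $s_j(\alpha)\in\{0,1\}$, then $s_{ij}$ is constant on $Z$, so $s_j(z)=0$. Hence $s_j(z)=0$ whenever $s_j(\alpha)$ is a breakpoint. For small $t>0$, both $\alpha\pm tz$ lie in the polytope, and $\alpha$ is not a vertex.

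If $h''\ge0$ on every piece, then $\widetilde V$ is convex on each of these polytopes. They cover the simplex, so $\widetilde V$ has a maximizer supported on at most $m$ arms. Letting $M\to\infty$, (4) and compactness give the same conclusion for $V$.

The second statement is proved after Lemma 4 in Appendix D. ∎

### C.2 Proof of Theorem 2

Fix a corridor and any $\alpha'\in\mathcal P(\mathcal I)$. Write each $s_j(\alpha')$ as a convex combination of its neighbors in $\mathcal G_j$. This shows that the value of (5) is at least $\widetilde V(\alpha')-2\xi$.

If $(\alpha,q)$ solves (5), Jensen's inequality for the concave majorants bounds the same value by $\widetilde V(\alpha)+D(\mathcal I)+\xi$. Thus
$$\widetilde V(\alpha)\ge\max_{\mathcal P(\mathcal I)}\widetilde V-D(\mathcal I)-3\xi.$$

If $\Lambda>0$, a maximizer of $\widetilde V$ belongs to the polytope of a listed corridor with defect at most $14\xi$. If $h''\le0$ on every piece, all piece corridors have defect zero. If $h''\ge0$ on every piece, one of the vertices maximizes $\widetilde V$.

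In every case, some candidate is within $17\xi$ of $\max\widetilde V$. Comparing candidates loses at most $2\xi$, and (4) loses another $2\xi$. The total is $21\xi=\varepsilon$.

Each linear program takes time $S^{d_1}\operatorname{poly}(1/\varepsilon)$. To evaluate a candidate, first round the arguments of $h$ to $\operatorname{polylog}(1/\varepsilon)$ bits, as Definition 1 permits. In the piecewise convex case, the vertices are found by enumerating supports of size at most $m$ and their active constraints. This takes polynomial time for fixed $m$. Multiplying by the number of corridors completes the proof. ∎

### C.3 Proof of Theorem 3

The modulus $\omega$ is subadditive, and the regret never exceeds $\omega(1)$. This settles the case $\gamma>1/3$.

Otherwise, the Dvoretzky–Kiefer–Wolfowitz inequality [24] bounds by $2e^{-2n\gamma^2}\le2/T^2$ the probability that an arm's empirical CDF has uniform error above $\gamma$. With probability at least $1-2/T$, the empirical objective is therefore uniformly within $\omega(\gamma)$ of $V$. On this event,
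$$V(\hat\alpha)\ge V^\star-\varepsilon-2\omega(\gamma).$$

The total variation distance between $\tau_T/T$ and $\hat\alpha$ is at most $(Kn+K)/T\le3\gamma$. This costs at most $3\omega(\gamma)$. The failure event contributes at most $2\omega(1)/T\le2\omega(\gamma)$. Adding these terms gives (6). ∎

## D Constructing Instances

### D.1 Prescribing Tail Probabilities

**Lemma 3.** *Let $f_1,\dots,f_n$ be affine functions on the simplex with $1\ge f_1\ge\dots\ge f_n\ge0$. Let $\ell_j\ge0$ satisfy $\sum_j\ell_j\le1$. There is an instance with*
$$V(\alpha)=\sum_j\ell_jh(f_j(\alpha)).$$

*Proof.* Put $x_j=\ell_1+\dots+\ell_j$ and $x_0=0$. Give arm $i$ the tail function that equals $f_j(e_i)$ on $[x_{j-1},x_j)$ and zero from $x_n$ onward. Here $e_i$ is the $i$th vertex of the simplex. The claim follows from (1) and $h(0)=0$. ∎

We call $f_j$ a *level* and $\ell_j$ its *width*. Levels confined to intervals with disjoint interiors are automatically ordered.

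**Lemma 4 (Quadratic gadget).** *Suppose that $h'(u_0)\ne0$ and $h''(u_0)\ne0$. Put $\chi=h''(u_0)/|h'(u_0)|$, and fix $\eta\in(0,1/2]$. Let the window $[u,u+2a]$ lie in a sufficiently small neighborhood of $u_0$. For $p,\bar p\in[0,1]$ and $c>0$, consider the levels*
$$u+ap\qquad\text{and}\qquad u+2a-ap,$$
*with respective widths*
$$\frac{c}{a^2|\chi\,h'(u+a\bar p)|}\qquad\text{and}\qquad\frac{c}{a^2|\chi\,h'(u+2a-a\bar p)|}.$$
*Up to a term independent of $p$, their contribution to $V$ is $\operatorname{sign}(\chi)\,c\,\vartheta\,(p-\bar p)^2$, where $\vartheta=\vartheta(p)\in[1-\eta,1+\eta]$.*

*Proof.* Expand around $p=\bar p$. The linear terms cancel because $h'$ has constant sign. Each of the two quadratic remainders has the form
$$\frac{c}{2|\chi|}\cdot\frac{h''(x)}{|h'(x')|}\,(p-\bar p)^2,$$
with $x,x'$ in the window. By continuity, the middle ratio is within a factor $1\pm\eta$ of $\chi$. ∎

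We call $p$ the *input* of the gadget, $\bar p$ its *target* and $c$ its *strength*. Gadgets whose inputs are ordered for all $\alpha$ can share a window, since their levels are then ordered too.

Every interval on which $h''\ne0$ contains a suitable rational $u_0$, because $h'$ vanishes there at most once. On compact sets inside a piece, finite differences compute $h'$ and $h''$ to any polynomial number of bits. Hence the widths can be approximated efficiently by rationals.

To finish the proof of Theorem 1, take $K$ disjoint windows near a suitable point with $h''<0$. In window $i$, use a gadget with input $\alpha_i$, target $1/K$ and small strength. The uniform mixture is then the only maximizer.

### D.2 Test Systems

A *test system* consists of $g$ nonempty groups of arms and $L$ tests. Test $t$ involves two groups and gives each arm $a$ in them a sign $\sigma_t(a)\in\{-1,1\}$. Set $\sigma_t(a)=0$ for all other arms. A *selection* chooses one arm from each group. It passes a test if the two chosen signs agree.

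For a mixture $\alpha$, let $w_v$ be the total weight of group $v$, and define
$$y_t(\alpha)=\sum_a\alpha_a\sigma_t(a),\qquad Q(\alpha)=\sum_{t=1}^L\Big(\frac{g\,y_t(\alpha)}2\Big)^2.$$
Let $\bar\alpha$ be obtained by rescaling each group to weight $1/g$. If a group has weight zero, put weight $1/g$ on its first arm. The $\ell_1$ change within group $v$ is $|w_v-1/g|$.

Identify a selection with the uniform mixture of its arms. Its score $Q$ is the number of tests it passes. Since $Q$ is convex and $\bar\alpha$ is a convex combination of selections,
$$Q(\bar\alpha)\le\text{the largest number of tests passed by a selection}. \tag{11}$$

### D.3 From Policies to Planners

Suppose that a policy has regret at most $\varepsilon/4$ on an explicit instance. By Markov's inequality, $\tau_T/T$ is $\varepsilon$-optimal with probability at least $3/4$.

We can simulate the policy by drawing rewards with rejection sampling, using at most $O(\log T)$ attempts per draw. The simulation returns an $\varepsilon$-optimal mixture with probability at least $2/3$. Both reductions below check this mixture through (11), so they never accept a negative instance.

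## E Proof of Theorem 4

We use Dinur's nearly linear PCP theorem [25], followed by the standard reduction to bounded occurrences [26].

> There are constants $q\ge1$ and $\gamma_0\in(0,1)$, and a polynomial-time map with the following properties. It sends a 3-CNF formula with $n$ clauses to one with $g\le n\operatorname{polylog}n$ clauses, in which each variable occurs in at most $q$ clauses. Satisfiable formulas remain satisfiable. For an unsatisfiable formula, every assignment violates at least $\gamma_0g$ clauses of the image.

We may assume that $g$ is large. In this appendix, implicit constants depend only on $h$.

**The test system.** Each clause is a group, and its arms are the satisfying assignments of its variables. Thus $g\le K\le7g$. For every variable and every two clauses containing it, add a test comparing the values assigned to that variable.

Each group belongs to at most $3q$ tests, so $L\le2qg$. Greedy edge coloring divides the tests into $6q$ matchings, within each of which no group is used twice.

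If the formula is satisfiable, some selection passes all tests. Conversely, suppose that a selection fails $F$ tests. At most $F$ variables receive inconsistent values. Give every other variable its common value. The resulting assignment violates at most $qF$ clauses. By (11), an unsatisfiable formula therefore has
$$Q(\bar\alpha)\le L-\gamma_0g/q\quad\text{for every }\alpha. \tag{12}$$

**The instance.** For each matching, order the groups so that matched groups are adjacent. Let $W_j$ be the total weight of the first $j$ groups, with $W_0=0$. For a test $t$ on positions $j+1$ and $j+2$, set
$$p_t=\frac{W_j+W_{j+2}+y_t(\alpha)}2,\qquad\bar p_t=\frac{j+1}g.$$
Since $|y_t(\alpha)|\le W_{j+2}-W_j$, we have $W_j\le p_t\le W_{j+2}$. Within a matching, both $(p_t)$ and $(W_j)$ are therefore ordered.

Let $\eta=\gamma_0/(32q^2)$ and $B=27/\eta$. Give each matching two windows as in Lemma 4, with all windows disjoint.

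- In a window where $h''>0$, use gadgets with inputs $p_t$, targets $\bar p_t$ and strength $c/g$.
- In a window where $h''<0$, use gadgets with inputs $W_j$, targets $j/g$ and strength $Bc/g$.

There are $O(g)$ levels. For a small constant $c$, their widths sum to at most $1/2$. Approximate each width within $g^{-4}$, and apply Lemma 3. The approximation changes $V$ by $O(g^{-3})$.

At each vertex of the simplex, every input equals $0$ or $1$. Each window thus contributes at most three values to an arm's tail function. Hence each arm has at most $36q+1$ outcomes.

**The objective.** Within a matching, put $Z_j=gW_j-j$. The group in position $j$ satisfies $gw_v-1=Z_j-Z_{j-1}$. Consequently,
$$g(p_t-\bar p_t)=\frac{g\,y_t(\bar\alpha)}2+E_t,\qquad|E_t|\le|Z_j|+|Z_{j+1}|+|Z_{j+2}|.$$
Let $\Sigma$ be the sum of $Z_j^2$ over all positions and matchings. Each $Z_j$ appears in at most two of these bounds, so $\sum_tE_t^2\le6\Sigma$.

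Put $\mu=c/g^3$, and use $(x+E)^2\le(1+\eta)x^2+(1+1/\eta)E^2$. For a number $c_0$ independent of $\alpha$, Lemma 4 gives
$$\begin{aligned}V(\alpha)&\le c_0+\mu\Big[(1+\eta)^2Q(\bar\alpha)+\big(6(1+\eta)(1+1/\eta)-B(1-\eta)\big)\Sigma\Big]+O(g^{-3})\\&\le c_0+\mu\big[Q(\bar\alpha)+3\eta L\big]+O(g^{-3}).\end{aligned}$$
The second line uses the choice of $B$ and $Q(\bar\alpha)\le L$.

A selection that passes all tests has $\Sigma=0$, and its value is at least $c_0+\mu(1-\eta)L-O(g^{-3})$.

Take $\varepsilon=\mu\gamma_0g/(4q)$, which is at least $c_h/K^2$ for a suitable $c_h$. If the formula is satisfiable, every $\varepsilon$-optimal mixture satisfies
$$Q(\bar\alpha)\ge L-4\eta L-\frac{\gamma_0g}{4q}-O(1)\ge L-\frac{\gamma_0g}{2q}-O(1).$$
Comparison with (12) decides satisfiability. This proves NP-hardness. Since $K\le n\operatorname{polylog}n$, it also proves the lower bound on planning time.

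**Consequences for policies.** If the regret is $O(K^aT^{-b})$, a horizon polynomial in $K$ makes it at most $\varepsilon/4$. Appendix D.3 then gives $\mathrm{NP}=\mathrm{RP}$.

For the last assertion, take $T=\lceil\exp(K^{1/(1+\zeta)})\rceil$. Then $K\le\ln^{1+\zeta}T$, and the assumed regret is $o(K^{-2})$. Simulating the policy decides 3-SAT in time $\exp(O(K^{1/(1+\zeta)}))$, contrary to the satisfiability hypothesis. ∎

## F Proof of Theorem 5

### F.1 Upper Bound

For large $T$, choose $1/\varepsilon$ to be an integer between $X/4$ and $X$, where
$$X=\Big(\frac{d\log_2T}{460\,\Lambda}\Big)^2.$$
Then $2^{230\Lambda/\sqrt\varepsilon}\le T^{d/2}$, and the empirical table has $K\operatorname{polylog}T$ bits. By Theorem 2, CS-ETC takes time $T^{d/2+d_1}\operatorname{polylog}T$. This is $O(T^d)$ for $d\ge d_0\triangleq2d_1+2$.

For $K\le T^\theta$, Definition 1 makes the second term in (6) $o(\ln^{-2}T)$. The first term is at most $C\Lambda^2/(d^2\ln^2T)$ for an absolute constant $C$.

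### F.2 Encoding a Clique

Fix $k\ge3$. Let $G$ be a simple graph with $N$ vertices and at least one edge, where $N$ is large. In the rest of this appendix, implicit constants may depend on $k$ and $h$.

**A code for the vertices.** Let $n_0=\lceil6\log_2N\rceil$. A Hamming ball of radius $n_0/4$ in $\{-1,1\}^{n_0}$ has at most $2^{5n_0/6}$ points, since the binary entropy of $1/4$ is below $5/6$. A greedy search therefore finds $N$ words at pairwise distance at least $n_0/4$, in time $O(N^8)$. Assign one word to each vertex.

**The test system.** There is one group for each pair $i<j$ in $\{1,\dots,k\}$. Its arms are the ordered pairs of adjacent vertices, viewed as assignments of vertices to $i$ and $j$.

For every two groups sharing an index, add $n_0$ tests. They compare, bit by bit, the codewords of the vertices assigned to that index. If $P$ denotes the number of such pairs of groups, then
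$$g=\binom k2,\qquad P=k\binom{k-1}2,\qquad L=Pn_0,\qquad K\le gN^2.$$

A $k$-clique gives a selection that passes all tests. If there is no $k$-clique, every selection assigns two different vertices to some index. By (11), in that case
$$Q(\bar\alpha)\le L-n_0/4\quad\text{for every }\alpha. \tag{13}$$

**Using the convex part of $h$.** Fix a rational $\lambda\in[\Lambda/2,\Lambda)$. Choose a finite union $E$ of closed rational intervals inside $\{h''>0\}$ such that $\int_E\sqrt{h''}>\lambda$. On $E$, the function $h''$ is bounded away from zero and $h'''$ is bounded.

Going from left to right in each component of $E$, lay down consecutive windows $[u_t,u_t+8\Delta_t]$. Choose $\Delta_t$ to be a multiple of $L^{-2}$ with
$$8\Delta_t=\frac{\lambda}{L\sqrt{h''(u_t)}}+O(L^{-2}).$$
Each window uses $\lambda/L+O(L^{-2})$ of the integral of $\sqrt{h''}$, and each component wastes $O(1/L)$. For large $L$, at least $L$ windows fit. Assign one to each test.

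Write $y=y_t(\alpha)\in[-1,1]$. In window $t$, place the four ordered levels
$$u_t+\Delta_t(1+y),\quad u_t+\Delta_t(3-y),\quad u_t+\Delta_t(5-y),\quad u_t+\Delta_t(7+y),$$
each with width $1/(8L)$.

The four coefficients of $\Delta_t$ sum to $16$, and their squares sum to $84+4y^2$. By Taylor's theorem at $u_t$, the four values of $h$ sum to a constant plus
$$2h''(u_t)\Delta_t^2y^2+O(L^{-3})=\frac{\lambda^2y^2}{32L^2}+O(L^{-3}).$$
These levels have total width $1/2$. Together, they contribute a constant plus
$$\mu Q(\alpha)+O(L^{-3}),\qquad\text{where}\quad\mu\triangleq\frac{\lambda^2}{64g^2L^3}. \tag{14}$$

**Using the concave part of $h$.** Take $g$ disjoint windows where $h''<0$, as in Lemma 4 with $\eta=1/2$. In window $v$, use a gadget with input $w_v$ and target $1/g$. Choose a constant strength so that the widths sum to at most $1/4$. Approximate each width within $L^{-3}$.

Lemma 3 now gives an instance that can be written down in time $N^2\operatorname{polylog}N$ once the code is known. Put $z=\sum_v|w_v-1/g|$. Uniformly in $\alpha$,
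$$V(\alpha)=c_0-\Psi(w)+\mu Q(\alpha)+O(L^{-3}). \tag{15}$$
Here $c_0$ is independent of $\alpha$. The penalty $\Psi$ vanishes when $z=0$, and $\Psi(w)\ge c_1z^2$ for a constant $c_1=c_1(k,h)>0$.

**The gap.** Since $|y_t|\le1$, we have $Q(\alpha)\le Q(\bar\alpha)+g^2Lz/2$. Also,
$$\tfrac12\mu g^2Lz-c_1z^2\le\frac{(\mu g^2L)^2}{16c_1}=O(L^{-4}).$$
Thus (15) implies
$$V(\alpha)\le c_0+\mu Q(\bar\alpha)+O(L^{-3}).$$

If $G$ has a $k$-clique, then $V^\star\ge c_0+\mu L-O(L^{-3})$. Set $\varepsilon=\mu n_0/8$. For large $N$, every $\varepsilon$-optimal mixture then satisfies
$$Q(\bar\alpha)\ge L-n_0/8-O(1)>L-n_0/4.$$
By (13), an $\varepsilon$-optimal mixture decides whether $G$ has a $k$-clique.

Finally, $g^2P^3\le k^{13}/32$, and $n_0\le9\ln N$ for large $N$. Hence
$$\varepsilon=\frac{\lambda^2}{512\,g^2P^3n_0^2}\ge\frac{\Lambda^2}{5184\,k^{13}\ln^2N}. \tag{16}$$
The numerical constant does not depend on $h$. Only the threshold on $N$ does.

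### F.3 Lower Bounds

Given $d$ and $\theta$, use the clique hypothesis to choose $k\ge3$ such that $k$-Clique has no randomized algorithm with running time $O(N^{8+2d/\theta})$. This choice is independent of $h$. Set
$$c(d,\theta)=10^{-4}k^{-13}.$$

Suppose that $\rho_h(d,\theta)<c(d,\theta)\Lambda^2$. Then some policy runs in time $O(T^d)$ and has regret at most $c(d,\theta)\Lambda^2/\ln^2T$, for all large $T$ and all instances with $K\le T^\theta$.

Simulate it on the instance of Appendix F.2, with a horizon $T\ge(gN^2)^{1/\theta}$ of order $N^{2/\theta}$. Then $K\le T^\theta$ and $\ln T\ge2\ln N$. By (16), the regret is at most $\varepsilon/4$.

Appendix D.3 now decides $k$-Clique in randomized time
$$O(N^8)+T^d\operatorname{polylog}N=O(N^{8+2d/\theta}),$$
with small graphs handled by exhaustive search. This contradicts the choice of $k$ and proves (8).

For the planning statement, (16) gives $1/\sqrt\varepsilon=O(\log N)$ for every fixed $k$. A planner with running time $2^{o(1/\sqrt\varepsilon)}$ times a fixed polynomial would therefore decide $k$-Clique in time $N^{O(1)}$, with an exponent independent of $k$. This also contradicts the clique hypothesis. ∎
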